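# POISSON TAILS FOR THE DIMENSION OF THE FACE CONTAINING THE MAXIMUM LIKELIHOOD ESTIMATE OF A GAUSSIAN LOCATION

Claude

*Autonomous unpublished manuscript*

Tsirel'son [2], [3] showed that the maximum likelihood estimate (MLE) of a Gaussian location over a convex set lies on a face of finite dimension, and he bounded the tail of this dimension in terms of the Gaussian width. We find how large the tail can be for convex compact sets of a given width. It never exceeds six times a Poisson tail. When the true parameter belongs to the set, its largest possible value is asymptotically equal to the Poisson tail whenever the latter tends to zero.

The notation follows [1]–[3]. Let $\gamma$ be a centered Gaussian measure on a space $E$, with separable Cameron–Martin space $E_0$, and let $\langle v,x\rangle$ be the measurable linear functional associated with $v\in E_0$. One observes $\xi=\theta+\sigma Z$, where $\theta\in E_0$, $\sigma>0$ and $Z$ has law $\gamma$. The set $V\subset E_0$ is nonempty, convex and compact, and has finite width
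$$\mathcal M_1(V)=\mathbf E\sup_{v\in V}\langle v,Z\rangle .$$
We assume that the process $\langle v,Z\rangle$, $v\in V$, is given in a separable version that is affine in $v$, and that $\langle v,\xi\rangle-\frac12\|v\|^2$ almost surely attains its maximum on $V$. These assumptions hold if the process has a continuous version ($V\in GC$), and hence for every convex compact set in $\mathbb R^n$. The maximizer is unique; it is the MLE $\hat\theta(\xi)$.

Let $K$ be the supremum of the dimensions of the Euclidean balls centered at $\hat\theta(\xi)$ and contained in $V$. For a polytope, this is the dimension of the face having $\hat\theta(\xi)$ in its relative interior. Throughout, $C$ is a positive number with $\mathcal M_1(V)\le C\sigma$, and $N_C$ is a Poisson variable with mean $C$. For integers $j$ we put
$$Q_j=\mathbf P\{K\ge j\},\qquad q_j=\mathbf P\{N_C\ge j\},\qquad \pi_j=\mathbf P\{N_C=j\}.$$

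For $\theta\in V$, Theorems 1(a) and 3(a) of [2], which are proved in [3], give
$$\mathbf P\{K=k\}\le \frac{C^k}{k!}\quad\text{for polytopes},\qquad Q_k\le\Big(\frac{eC}{k}\Big)^k\quad\text{in general}.\tag{1}$$
Our main result is the following.

**THEOREM 1.** *Let $k\ge1$ be an integer.*

(a) *For any $\theta\in E_0$, we have $Q_k\le 6q_k$.*

(b) *If $\theta\in V$ and $k>C$, then*
$$Q_k\le(1+A\lambda^{-1/3})\,q_k,\qquad \lambda=\frac{k-C}{\sqrt k},$$
*where $A$ is an absolute constant.*

(c) *For any $C$ there is a sequence of cubes centered at $\theta$, each with $\mathcal M_1(V)=C\sigma$, along which $Q_k\to q_k$ for all $k$.*

**COROLLARY 1.** *Let $S(C,k)$ be the supremum of $Q_k$ over all models as above with $\theta\in V$ and $\mathcal M_1(V)\le C\sigma$. Then $q_k\le S(C,k)\le6q_k$. Moreover, $S(C,k)/q_k\to1$ when $C$ and $k$ vary in any way such that $q_k\to0$.*

The proof rests on a comparison in which no constant is lost.

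**THEOREM 2.** *Let $b>1$, and let $d_1,d_2,\dots$ be positive numbers such that*
$$\frac12\Big(b+\frac1b\Big)\le\frac{d_{j+1}}{d_j}\le b\quad\text{for all } j.\tag{2}$$
*Then $\sum_{j\ge1}d_jQ_j\le\sum_{j\ge1}d_jq_j$ for any $\theta\in E_0$.*

*Remark 1.* The first estimate in (1) gives $Q_k\le e^Cq_k$. Theorem 1 replaces $e^C$ by 6, and asymptotically by 1. Exponential moments alone cannot give this. The choice $d_j=b^j$ in Theorem 2 yields
$$\mathbf E\,b^K\le e^{(b-1)C},\qquad b>1,\tag{3}$$
which is best possible by Theorem 1(c). For $k>C$, the resulting Chernoff bound is
$$e^{-C}(eC/k)^k\ge\sqrt{2\pi k}\,\pi_k\ge\sqrt{2\pi}\,\lambda q_k ,$$
so it is too large by an unbounded factor.

We know of no published improvement of (1) in terms of the width. The closest later results are of three kinds.

- For polytopes, $K$ is the divergence of $\hat\theta$. Its mean is the number of degrees of freedom [4], and Bellec and Zhang [5] bounded the variance of such divergences.
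- For a polyhedral cone with $\theta$ at the apex, the law of $K$ is given by the conic intrinsic volumes. McCoy and Tropp [6] proved exponential moment bounds for them, Fu and Wang [7] proved log-concavity, and Kabluchko [8] showed that circular cones are extremal in convex order.
- The normalized Euclidean intrinsic volumes of a polytope give the law of $K$ under a tilted measure, proportional to the measure $\gamma_V$ of [2]. Concentration and Poisson-type bounds for that law are known [9], [10]. It differs from the sampling law studied here.

See also [11] for recent relations between width, projections and intrinsic volumes. The idea of recovering the factor lost in a Chernoff bound by enlarging the class of test functions is familiar from work of Eaton, Pinelis and Bentkus; see [12].

A translation and a dilation reduce all statements to the case $\theta=0$, $\sigma=1$, which we assume from now on. Then $\mathcal M_1(V)\le C$, and the condition $\theta\in V$ becomes $0\in V$.

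Until Lemma 6, $V$ is a polytope in $\mathbb R^n$, not necessarily containing 0. For $x\in\mathbb R^n$, let $u=\hat\theta(x)$ be the nearest point of $V$, and put $w=x-u$. Let $J$ be the orthogonal projector onto the subspace parallel to the face that has $u$ in its relative interior. Its rank is $K$. Outside finitely many hyperplanes, $u$ is locally affine in $x$ with derivative $J$.

Put $y=(I-J)x$. Since $Jw=0$,
$$Jx=Ju,\qquad \langle u,x\rangle=\langle u,y\rangle+\|Ju\|^2 .\tag{4}$$
If $0\in V$, then $\langle u,w\rangle\ge0$, and therefore
$$\langle u,y\rangle\ge0,\qquad \langle u,x\rangle\ge\|u\|^2 .\tag{5}$$
Under an expectation sign these objects are evaluated at $x=Z$.

For $t>0$ put $T_t(x)=w+tu$. The point of $tV$ nearest to $T_t(x)$ is $tu$. Hence $T_t$ is a bijection of $\mathbb R^n$, and its inverse is the analogous map built from $tV$ and $1/t$. Both maps are Lipschitz and piecewise affine. The derivative of $T_t$ is $I-J+tJ$, with determinant $t^K$. Let $K_t$ denote the dimension $K$ computed for $tV$. The change of variables $T_t$ gives, for any function $g$,
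$$\mathbf E\,g(K_t)=\mathbf E\Big[g(K)\,t^K\exp\Big((1-t)\langle u,Z\rangle-\tfrac12(1-t)^2\|u\|^2\Big)\Big].\tag{6}$$

The first lemma is Gaussian integration by parts with a weight depending on $K$. It is a form of the classical Piola identity for $T_t$.

**LEMMA 1.** *For any Lipschitz map $\zeta:\mathbb R^n\to\mathbb R^n$ and any function $f$ on the integers,*
$$\mathbf E\,f(K)\big(\langle\zeta,y\rangle-\operatorname{tr}((I-J)D\zeta)\big)+\mathbf E\,f(K-1)\big(\langle\zeta,Ju\rangle-\operatorname{tr}(J\,D\zeta)\big)=0 .$$

*Proof.* Put $\eta(x)=\zeta(x)e^{-\|x\|^2/2}$. The Lipschitz field $\eta\circ T_t^{-1}$ and its derivative are integrable, so its divergence has integral zero. After the change of variables $T_t$, this reads
$$\int t^K\operatorname{tr}\big((I-J+t^{-1}J)D\eta\big)\,dx=0 .$$
Since $D\eta=(D\zeta-\zeta x^{T})e^{-\|x\|^2/2}$, we obtain the assertion for $f(j)=t^j$, for every $t>0$. Comparing coefficients of the powers of $t$ gives it for every $f$. ∎

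Write $p_j=\mathbf P\{K=j\}$ and $B_j=\mathbf E[\|Ju\|^2;K=j]$. Lemma 1 with $\zeta=u$ gives
$$\mathbf E[\langle u,y\rangle;K=j]=(j+1)p_{j+1}-B_{j+1}.\tag{7}$$
The derivative of (6) at $t=1$ is $\mathbf E\,g(K)(K-\langle u,Z\rangle)$. By (4) and (7), therefore,
$$\frac d{dt}\,\mathbf E\,g(K_t)\Big|_{t=1}=\mathbf E\big[(g(K+1)-g(K))\langle u,y\rangle\big].\tag{8}$$

The next two lemmas bound the right-hand side of (8) by means of the width. The first combines the notion of a Stein kernel (see [13]) with the semigroup and infimal convolution methods for transport inequalities [14], [15].

**LEMMA 2.** *Let $X$ and $W$ be square integrable random vectors in $\mathbb R^n$, and let $\Sigma$ be a random symmetric matrix with $0\le\Sigma\le I$. Suppose that*
$$\mathbf E\operatorname{tr}(\Sigma D^2\psi(X))=\mathbf E\langle\nabla\psi(X),X-W\rangle$$
*for every smooth $\psi$ with bounded first and second derivatives. Then, for any $c>0$,*
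$$\mathbf E\max_{v\in V}\Big(\langle v,X\rangle-\frac c2\|v\|^2\Big)\le\mathcal M_1(V)+\frac{\mathbf E\|W\|^2}{2c}.$$

*Proof.* Let $h(x)=\max_{v\in V}\langle v,x\rangle$, and for $\tau>0$ put
$$H_\tau(x)=\int h\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,z\big)\,\gamma(dz).$$
This function is smooth and convex. Its first and second derivatives in $x$ are bounded, locally uniformly in $\tau>0$, and $\partial_\tau H_\tau=\Delta H_\tau-\langle x,\nabla H_\tau\rangle$. Put $\beta=ce^\tau$ and
$$\psi_\tau(x)=\min_z\Big(H_\tau(z)+\frac{\|x-z\|^2}{2\beta}\Big).$$
The minimizer solves $z+\beta\nabla H_\tau(z)=x$, so it is smooth in $(\tau,x)$ by the implicit function theorem. Writing $M=D^2H_\tau(z)$, we have
$$\nabla\psi_\tau(x)=\nabla H_\tau(z)=\frac{x-z}\beta,\qquad 0\le D^2\psi_\tau(x)=M(I+\beta M)^{-1}\le M .$$
Consequently,
$$\begin{aligned}\partial_\tau\psi_\tau(x)&=\operatorname{tr}M-\langle z,\nabla\psi_\tau\rangle-\tfrac\beta2\|\nabla\psi_\tau\|^2\\&\ge\Delta\psi_\tau-\langle x,\nabla\psi_\tau\rangle+\tfrac\beta2\|\nabla\psi_\tau\|^2 .\end{aligned}$$
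The derivative on the left is $O(1+\|x\|)$, locally uniformly in $\tau$, so we may differentiate under the expectation. Since $\Delta\psi_\tau\ge\operatorname{tr}(\Sigma D^2\psi_\tau)$, the hypothesis yields
$$\frac d{d\tau}\mathbf E\psi_\tau(X)\ge\mathbf E\Big(\frac\beta2\|\nabla\psi_\tau(X)\|^2-\langle\nabla\psi_\tau(X),W\rangle\Big)\ge-e^{-\tau}\frac{\mathbf E\|W\|^2}{2c}.$$
Now $\mathbf E\psi_\tau(X)\le\mathbf EH_\tau(X)\to\mathcal M_1(V)$ as $\tau\to\infty$. Integrating the last inequality, we get
$$\mathbf E\psi_\tau(X)\le\mathcal M_1(V)+\mathbf E\|W\|^2/(2c)\quad\text{for all }\tau>0.$$
On the other hand, $H_\tau(z)\ge e^{-\tau}\langle v,z\rangle$ for each $v\in V$. Hence $\psi_\tau(x)\ge e^{-\tau}(\langle v,x\rangle-\frac c2\|v\|^2)$. Take the maximum over $v$ and let $\tau\to0$. ∎

**LEMMA 3.** *Let $c>0$, and let $f\ge0$ satisfy $f(j)\ge(1+c)f(j-1)$ for all $j\ge0$. Put $r=f(K-1)/f(K)$, with $0/0=0$. Then*
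$$\mathbf E\,f(K)\Big(\langle u,y\rangle+\Big(r-\frac{(1-r)^2}{2c}\Big)\|Ju\|^2\Big)\le\mathcal M_1(V)\,\mathbf Ef(K).$$

*Proof.* We may assume that $\mathbf Ef(K)>0$. Pass to the probability measure with density $f(K)/\mathbf Ef(K)$, and put
$$X=Z+cu,\qquad\Sigma=I-J+(1+c)rJ,\qquad W=cu+(1-r)Ju .$$
The assumption on $f$ gives $0\le\Sigma\le I$, and (4) gives $X-W=y+rJu$.

Apply Lemma 1 to $\zeta(x)=\nabla\psi(x+cu)$, for which $D\zeta=D^2\psi(x+cu)(I+cJ)$. The resulting identity is exactly the hypothesis of Lemma 2 under the new measure. In the conclusion of that lemma, bound the maximum from below by its value at $v=u$. It remains to note that, by (4),
$$\langle u,X\rangle-\frac c2\|u\|^2-\frac{\|W\|^2}{2c}=\langle u,y\rangle+\Big(r-\frac{(1-r)^2}{2c}\Big)\|Ju\|^2 .\qquad∎$$

*Proof of Theorem 2 for polytopes.* Put $g(j)=d_1+\dots+d_j$, with $g(0)=0$. We must show that $\mathbf Eg(K)\le\mathbf Eg(N_C)$. We shrink $V$ and compensate for the lost width by an independent Poisson variable. For $0<t\le1$, let
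$$g_t(j)=\mathbf E\,g(j+N_{(1-t)C}),\qquad f_t(j)=g_t(j+1)-g_t(j).$$
Then $\partial_tg_t=-Cf_t$. The sequence $f_t$ is a mixture of shifts of $(d_j)$, so it also satisfies (2). Set $f_t(-1)=f_t(0)/b$.

Take $1+c=\frac12(b+1/b)$. For $1/b\le r\le1$ we have
$$(1-r)^2/r=r+1/r-2\le2c.$$
Thus, for $f=f_t$, the coefficient of $\|Ju\|^2$ in Lemma 3 is nonnegative. Applying (8) and Lemma 3 to the polytope $tV$, we obtain
$$\frac d{dt}\mathbf E\,g_t(K_t)\le\frac1t\,\mathcal M_1(tV)\,\mathbf Ef_t(K_t)-C\,\mathbf Ef_t(K_t)\le0 .$$
At $t=1$ the function $\mathbf Eg_t(K_t)$ equals $\mathbf Eg(K)$. As $t\to0$ it tends to $\mathbf Eg(N_C)$, because $K_t\le n$ and $\mathbf P\{K_t\ge1\}=O(t)$ by (6). ∎

We turn to individual tail probabilities. Put $R_j=Q_j/q_j$, so that $R_j=1$ for $j\le0$. Two elementary properties of the Poisson law will be used. First, $q_j/q_{j+1}$ is nondecreasing in $j$, because for $j\ge0$ the ratio
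$$q_j/\pi_j=1+\frac C{j+1}+\frac{C^2}{(j+1)(j+2)}+\cdots$$
decreases. Second, $Cq_j=\mathbf E[N_C;N_C>j]=(j+1)\pi_{j+1}+Cq_{j+1}$, whence
$$(j+1)q_{j+1}\le Cq_j\le(j+1+C)q_{j+1},\qquad j\ge0.\tag{9}$$

**LEMMA 4.** *Let $l\ge1$ and $s=q_l/q_{l+1}$. Then $R_l\le6$. Furthermore, there are positive weights $\omega_j$, $j\in\mathbb Z$, such that $\sum\omega_jR_j\le\sum\omega_j$ and each step away from $l$ multiplies the weight by at most $1-(s-1)/(4s)$.*

*Proof.* Note that $s>1$. Put $b=(3s-1)/2$ and $a=\frac12(b+1/b)$. Then
$$b-s=\frac{b-1}3,\qquad s-a=\frac{(b-1)(b+3)}{6b}.\tag{10}$$
Let $d_j=b^{j-l}$ for $j\le l$ and $d_j=a^{j-l}$ for $j\ge l$, and put $\omega_j=d_jq_j$. The sequence $(d_j)$ satisfies (2). Adding the terms with $j\le0$ to both sides in Theorem 2, we get $\sum\omega_jR_j\le\sum\omega_j$.

By the monotonicity of $q_j/q_{j+1}$, we have $\omega_{j-1}\le(s/b)\omega_j$ for $j\le l$ and $\omega_{j+1}\le(a/s)\omega_j$ for $j\ge l$. By (10), both factors are at most $1-(s-1)/(4s)$.

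Finally, $Q_j\ge Q_l$ for $j\le l$. Hence
$$\frac b{b-1}\,Q_l\le\sum_j\omega_j\le q_l\Big(\frac b{b-s}+\frac a{s-a}\Big)=\frac b{b-1}\,q_l\Big(3+\frac{6a}{b+3}\Big).$$
The last factor is at most 6, since $2a\le b+3$. ∎

Lemma 4 says that local averages of the $R_j$ do not exceed 1. To pass from averages to single values, we show that $R_j$ cannot increase quickly.

**LEMMA 5.** *If $0\in V$ and $j\ge\max(C,1)$, then*
$$R_{j+1}-R_j\le60\min\Big(\frac1{\sqrt C},\ \sqrt{\frac{1+C}j}\Big).$$

*Proof.* Let $0<t<1$ and $q_i(t)=\mathbf P\{N_{tC}\ge i\}$. Lemma 4 for $tV$, together with (5) and (6), gives for $i\ge1$
$$6q_i(t)\ge\mathbf E\Big[t^K\exp\Big(\frac{1-t^2}2\langle u,Z\rangle\Big);K\ge i\Big].\tag{11}$$

*First step.* We prove the bound $60/\sqrt C$. Since $R_{j+1}\le6$, we may assume that $C\ge1$.

If $\Gamma_j$ has the gamma law with shape $j$, then $q_j(e^{-\tau})=\mathbf P\{\log\Gamma_j\le\log C-\tau\}$. The density of $\log\Gamma_j$ is log-concave, so $\log q_j(e^{-\tau})$ is concave in $\tau$. Its derivative at 0 is $-\mu$, where $\mu=j\pi_j/q_j$. Therefore
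$$q_j(e^{-\tau})\le q_je^{-\tau\mu}.$$

Put $U=\mathbf E[K;K>j]=(j+1)Q_{j+1}+\sum_{i>j+1}Q_i$. By Lemma 4, $U\le6\,\mathbf E[N_C;N_C>j]=6Cq_j$. Summing (7) and using (4), we find that
$$\mathbf E[\langle u,Z\rangle;K\ge j]=U+B_j\ge U.$$
Take $\tau=C^{-1/2}$ and $t=e^{-\tau}$, so that $(1-t^2)/2\ge\tau-\tau^2\ge0$. Multiply (11), with $i=j$, by $e^{\tau\mu}$, and use $e^z\ge1+z$:
$$\begin{aligned}6q_j&\ge(1+\tau\mu)Q_j-\tau(U+jp_j)+(\tau-\tau^2)U\\&\ge\tau(\mu Q_j-jp_j)-6q_j .\end{aligned}$$
Here $\mu Q_j-jp_j=jq_{j+1}(R_{j+1}-R_j)$, and $Cq_j\le3jq_{j+1}$ by (9). Thus $R_{j+1}-R_j\le36/\sqrt C$.

*Second step.* We show that, for all $i\ge1$,
$$B_i\le33(1+C)q_i.\tag{12}$$
Take $t=C/(1+C)$. Since $\langle u,Z\rangle\ge\|Ju\|^2$, the right-hand side of (11) is at least $t^i(1-t)B_i/2$. The left-hand side is at most $6t^ie^{(1-t)C}q_i\le6e\,t^iq_i$. As $12e<33$, this proves (12).

*Third step.* We prove the bound $60\varepsilon$, where $\varepsilon=\sqrt{(1+C)/j}$. We may assume that $\varepsilon\le1/4$. Put
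$$1+c=\frac{\varepsilon j}C=\frac{1+C}{\varepsilon C}\ge4.$$
Apply Lemma 3 with $f(i)=(1+c)^{i-j}$ for $i\ge j$ and $f(i)=0$ for $i<j$. On $\{K>j\}$ we have $r=1/(1+c)$, so the integrand on the left is nonnegative, by (5). On $\{K=j\}$ we have $r=0$. In view of (7),
$$(j+1)p_{j+1}\le Cp_j+C\sum_{i>j}(1+c)^{i-j}p_i+\frac{B_j}{2c}+B_{j+1}.$$
By (9), $q_{i+1}\le(C/j)q_i$ for $i\ge j$. Using Lemma 4, (12) and $2c\ge1+c$, we obtain
$$\sum_{i>j}(1+c)^{i-j}p_i\le8\varepsilon q_j,\qquad\frac{B_j}{2c}\le33\varepsilon Cq_j,\qquad B_{j+1}\le33\varepsilon^2Cq_j.$$
Also $(j+1)Q_{j+2}\le6Cq_{j+1}\le6\varepsilon^2Cq_j$. Adding these estimates gives
$$(j+1)Q_{j+1}\le Cq_j(R_j+51\varepsilon).$$
By (9), $Cq_j\le(1+\varepsilon^2)(j+1)q_{j+1}$. Hence $R_{j+1}\le(1+\varepsilon^2)(R_j+51\varepsilon)\le R_j+60\varepsilon$. ∎

*Proof of Theorem 1(a), (b) for polytopes.* Part (a) is contained in Lemma 4. Because of it, in part (b) we may assume that $\lambda$ exceeds a large absolute constant. Note that $k\ge\lambda^2$. Put
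$$\kappa=\frac{k-C}k=\frac\lambda{\sqrt k},\qquad m=\Big\lceil\frac{8\log\lambda}\kappa\Big\rceil\le\frac{9\sqrt k\log\lambda}\lambda,\qquad l=k-m .$$
For large $\lambda$ we have $2m\le(k-C)/2$, and hence $k-2m\ge(k+C)/2\ge\max(C,1)$.

Apply Lemma 4 with this $l$. By (9), $s\ge l/C$, so $(s-1)/s\ge\kappa/2$. Each step away from $l$ therefore multiplies the weight by at most $e^{-\kappa/8}$, and
$$\sum_{|j-l|>m}\omega_j\le e^{-\kappa m/8}\sum_j\omega_j\le\frac1\lambda\sum_j\omega_j .$$
Since $\sum\omega_jR_j\le\sum\omega_j$, some $j\in[k-2m,k]$ satisfies $R_j\le\lambda/(\lambda-1)$. Lemma 5, applied at most $2m$ times, gives
$$R_k\le\frac\lambda{\lambda-1}+120\,m\min\Big(\frac1{\sqrt C},\ \sqrt{\frac{2(1+C)}k}\Big).$$

If $C\ge k/2$, then $m/\sqrt C\le9\sqrt2\,\lambda^{-1}\log\lambda$. If $C<k/2$, then $m\le18\log\lambda$. In this case the minimum is at most $2k^{-1/4}\le2\lambda^{-1/2}$: use its first entry when $C\ge\sqrt k$, and its second entry otherwise. In both cases $R_k\le1+O(\lambda^{-1/2}\log\lambda)$ with an absolute constant, which implies (b). ∎

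The last lemma carries these bounds over to general sets, in finite or infinite dimension. Let $v_1,v_2,\dots$ be a separability set for the process $\langle v,Z\rangle$ on $V$, with $v_1=0$ if $0\in V$. Let $V_m$ be the convex hull of $v_1,\dots,v_m$. Write $\hat\theta_m$, $J_m$ and $K^{(m)}$ for the MLE, the projector and the dimension associated with $V_m$.

**LEMMA 6.** *Almost surely $\hat\theta_m(Z)\to\hat\theta(Z)$. For every $k\ge1$,*
$$Q_k\le\liminf_{m\to\infty}\mathbf P\{K^{(m)}\ge k\}.$$

*Proof. First step.* Let $\varphi_m(x)$ and $\varphi(x)$ be the suprema of $\langle v,x\rangle-\frac12\|v\|^2$ over $V_m$ and $V$. By separability, almost surely $\varphi_m(Z+h)\uparrow\varphi(Z+h)<\infty$ for all $h\in E_0$. Strong concavity in $v$ gives
$$\|\hat\theta_l-\hat\theta_m\|^2\le2(\varphi_l-\varphi_m),\qquad l\ge m.$$
Thus $\hat\theta_m(Z+h)$ converges. The same inequality with $V$ in place of $V_l$ identifies the limit for $h=0$ as $\hat\theta(Z)$.

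Fix a unit vector $e\in E_0$. Write $Z=Z'+\nu e$, where $\nu$ is standard normal and independent of $Z'$. For almost every $Z'$, the function $z\mapsto\varphi_m(Z'+ze)$ has derivative $\chi_m(z)=\langle e,\hat\theta_m(Z'+ze)\rangle$, which is nondecreasing and 1-Lipschitz. The pointwise limit $\chi$ has the same properties and is the derivative of $z\mapsto\varphi(Z'+ze)$. It follows that $\chi_m'\to\chi'$ in the weak-star topology of $L^\infty(\mathbb R)$.

The variable $Y(e)=\chi'(\nu)$ is defined almost surely, and $\chi_m'(\nu)=\|J_me\|^2$ almost surely. By Fubini's theorem and bounded convergence, for every event $G$ determined by $Z$,
$$\mathbf E[\|J_me\|^2;G]\to\mathbf E[Y(e);G].\tag{13}$$

*Second step.* Suppose that $K\ge k$, and write $u=\hat\theta(Z)$. There is a $k$-dimensional subspace $H$ such that $u+\eta\in V$ for all small $\eta\in H$. Since the process is affine and $u$ is the maximizer, the maximized function takes the value $\varphi(Z)-\frac12\|\eta\|^2$ at $u+\eta$. Choose $\eta=zP_He$, where $P_H$ is the projector onto $H$. For small $z$ we obtain
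$$\varphi(Z+ze)\ge\varphi(Z)+z\langle e,u\rangle+\tfrac12z^2\|P_He\|^2.$$
Hence $Y(e)\ge\|P_He\|^2$ whenever $Y(e)$ exists.

*Third step.* Fix $\varepsilon>0$ and a dense sequence of orthonormal $k$-frames in $E_0$. (If there are no such frames, then $Q_k=0$.) By the second step, almost surely on $\{K\ge k\}$ some frame $(e_1,\dots,e_k)$ of the sequence satisfies $\sum_iY(e_i)\ge k-\varepsilon$. Let $G_l$ be the event that the first frame with this property has number $l$. For any frame,
$$\sum_i\|J_me_i\|^2\le\min(k,K^{(m)})\le k-1+\mathbf 1\{K^{(m)}\ge k\}.$$
By (13), therefore,
$$\liminf_m\mathbf P(G_l\cap\{K^{(m)}\ge k\})\ge(1-\varepsilon)\mathbf P(G_l).$$
Sum over $l$, apply Fatou's lemma, and let $\varepsilon\to0$. ∎

*Completion of the proofs of Theorems 1 and 2.* We have $\mathcal M_1(V_m)\le C$, and $0\in V_m$ if $0\in V$. Hence Theorem 1(a), (b) follows from the polytope case and Lemma 6. So does Theorem 2, by Fatou's lemma.

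For Theorem 1(c), take $V=[-h,h]^n$ with $h=C\sqrt{\pi/2}\,/n$. Then $\mathcal M_1(V)=C$. The variable $K$ counts the coordinates with $|Z_i|<h$, so it is binomial with $n$ trials and mean tending to $C$. It therefore converges in law to $N_C$. ∎

*Proof of Corollary 1.* The two inequalities follow from Theorem 1(a), (c). Consider a sequence of pairs $(C,k)$ with $q_k\to0$. Passing to subsequences, we may assume that $(k-C)/\sqrt k$ either tends to $+\infty$ or is bounded above. In the first case, use Theorem 1(b).

In the second case $k$ is bounded, for otherwise the central limit theorem would keep $q_k$ away from zero along a subsequence. Then $q_k\to0$ forces $C\to0$. The first estimate in (1) and Lemma 6 give $S(C,k)\le e^Cq_k$, which suffices. ∎

*Remark 2.* The constant 6 in Theorem 1(a) cannot be replaced by 1. For $V=[-1,1]$, $\theta=0$, $\sigma=1$ and $C=\sqrt{2/\pi}$, we have $Q_1/q_1>1.24$. We have not determined the best constant. We also do not know whether $Q_k\le q_k$ holds for all $k\ge C+1$.

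Finally, (3) combined with the rotation argument of Maurey and Pisier [16] gives a stability estimate for the MLE.

**COROLLARY 2.** *Let $\theta\in E_0$, $\mathcal M_1(V)\le C\sigma$, $-1\le\rho<1$ and $\alpha=\arccos\rho$. Put $\xi_1=\theta+\sigma Z$ and $\xi_2=\theta+\sigma(Z\cos\alpha+\tilde Z\sin\alpha)$, where $\tilde Z$ is an independent copy of $Z$. Then, for any $z>0$,*
$$\mathbf P\Big\{\|\hat\theta(\xi_1)-\hat\theta(\xi_2)\|^2\ge\sigma^2\alpha^2\big(C+\sqrt{6Cz}+2z\big)\Big\}\le e^{-z}.$$

*Proof.* Again let $\theta=0$ and $\sigma=1$, and first let $V$ be a polytope. Put $Z_s=Z\cos s+\tilde Z\sin s$. For each $s$, the vectors $Z_s$ and $\dot Z_s$ are independent and standard Gaussian. Almost surely,
$$\hat\theta(\xi_2)-\hat\theta(\xi_1)=\int_0^\alpha J(Z_s)\dot Z_s\,ds.$$
For $0<a<1/2$, Jensen's inequality and (3) give
$$\begin{aligned}\log\mathbf E\exp\Big(\frac a{\alpha^2}\|\hat\theta(\xi_1)-\hat\theta(\xi_2)\|^2\Big)&\le\log\mathbf E(1-2a)^{-K/2}\\&\le C\big((1-2a)^{-1/2}-1\big)\le Ca+\frac{3Ca^2}{2(1-2a)}.\end{aligned}$$
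The last inequality follows by comparing power series. The resulting bound extends to general $V$ by Lemma 6 and Fatou's lemma. Markov's inequality, optimized in $a$, finishes the proof. ∎

*Remark 3.* In the present notation, the threshold obtained in [3] for Theorem 2(a) of [2] is $\sigma^2(1-\rho)(18C+9z)$, for $\rho$ sufficiently close to 1. Corollary 2 has no such restriction, and $\alpha^2\sim2(1-\rho)$ as $\rho\to1$.

## REFERENCES

[1] B. S. Tsirel'son, *A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location. I*, Theory Probab. Appl., 27 (1982), pp. 411–418.

[2] B. S. Tsirel'son, *A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location. II*, Theory Probab. Appl., 30 (1985), pp. 820–828.

[3] B. S. Tsirel'son, *A geometric approach to maximum likelihood estimation for infinite-dimensional location. III*, Theory Probab. Appl., 31 (1986), pp. 470–483.

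[4] M. Meyer and M. Woodroofe, *On the degrees of freedom in shape-restricted regression*, Ann. Statist., 28 (2000), pp. 1083–1104.

[5] P. C. Bellec and C.-H. Zhang, *Second order Stein: SURE for SURE and other applications in high-dimensional inference*, arXiv:1811.04121.

[6] M. B. McCoy and J. A. Tropp, *From Steiner formulas for cones to concentration of intrinsic volumes*, Discrete Comput. Geom., 51 (2014), pp. 926–963.

[7] H. Fu and S. Wang, *Log-concavity of conic intrinsic volumes*, arXiv:2607.17278.

[8] Z. Kabluchko, *Extremal properties of circular cones*, arXiv:2612.27645.

[9] M. Lotz, M. B. McCoy, I. Nourdin, G. Peccati and J. A. Tropp, *Concentration of the intrinsic volumes of a convex body*, arXiv:1810.12412.

[10] H. Aravinda, A. Marsiglietti and J. Melbourne, *Concentration inequalities for ultra log-concave distributions*, arXiv:2104.05054.

[11] R. Pathak and N. Zhivotovskiy, *Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes*, arXiv:2603.02714.

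[12] V. Bentkus, *On Hoeffding's inequalities*, Ann. Probab., 32 (2004), pp. 1650–1673.

[13] M. Ledoux, I. Nourdin and G. Peccati, *Stein's method, logarithmic Sobolev and transport inequalities*, Geom. Funct. Anal., 25 (2015), pp. 256–306.

[14] F. Otto and C. Villani, *Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality*, J. Funct. Anal., 173 (2000), pp. 361–400.

[15] S. G. Bobkov, I. Gentil and M. Ledoux, *Hypercontractivity of Hamilton–Jacobi equations*, J. Math. Pures Appl., 80 (2001), pp. 669–696.

[16] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math., 1206, Springer, Berlin, 1986, pp. 167–241.
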